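# Stein's phenomenon for the parameters of dynamically selected populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider simultaneous estimation of the parameters of the populations that set records in a non-stationary proportional hazard rate sequence, when only the record values are observed. The best multiple of the unbiased estimator is half the vector of record spacings on the cumulative hazard scale. Under squared error loss we prove that it is admissible in every dimension, although its counterpart for independent observations is inadmissible from dimension two on. Under scale invariant loss it is inadmissible exactly when three consecutive records are among those estimated, and otherwise it is the unique minimax estimator. For the whole vector, we settle admissibility under every power-weighted quadratic loss.

**Keywords:** Admissibility, Differential inequality, Minimax estimator, Record values, Selected population, Stein effect.

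## 1. Introduction

When a population is singled out because its observation is the largest, that observation tends to overstate its parameter. For finitely many exponential populations, estimation after such a selection was studied by Sackrowitz and Samuel-Cahn (1984). Vellaisamy (1992) used differential inequalities to improve on estimators of selected gamma scale parameters, and also treated a selected subset.

Amini and Nematollahi (2015) introduced a dynamic version of the problem. Let $X_1,X_2,\ldots$ be independent with survival functions $\bar G^{1/\theta_j}$, where $G$ is a known continuous cdf. Applying $H=-\log\bar G$, we may assume that $X_j$ is exponential with mean $\theta_j$. Let $1=T_1<T_2<\cdots$ be the upper record times, and put
$$U_k=X_{T_k},\qquad Y_k=U_k-U_{k-1}\quad(U_0=0),\qquad \theta_{[k]}=\theta_{T_k}.$$
They showed that $Y_k$ is unbiased for $\theta_{[k]}$ and dominates $U_k$ under squared error loss. In their rainfall example, the whole path $\theta_{[1]},\ldots,\theta_{[n]}$ is estimated from the record values, one spacing at a time. We ask whether the records can borrow strength from each other.

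Suppose that $U_1,\ldots,U_n$ are observed and that we estimate $\theta_{[k]}$ for $k$ in a nonempty set $K\subseteq\{1,\ldots,n\}$. The risk is
$$R(\delta,\boldsymbol\theta)=\mathrm E\sum_{k\in K}L(\theta_{[k]},\delta_k),\qquad L(\theta,d)=\theta^{\gamma}(d/\theta-1)^2 .$$
Thus $\gamma=2$ is squared error loss and $\gamma=0$ is scale invariant loss. The parameter space $\Theta$ consists of all sequences bounded away from $0$ and $\infty$; Remark 1 covers larger spaces. The best multiple of the unbiased estimator is $\delta^0_k=Y_k/2$.

If the spacings were independent with fixed unknown means, as in the model of Pfeifer (1982), the answer would be classical. There $\delta^0$ is inadmissible in dimension three or more for $\gamma=0$, and in dimension two or more for $\gamma=2$ (Brown, 1966; Berger, 1980; Das Gupta, 1986). In our model the ratios $Y_k/\theta_{[k]}$ are still independent standard exponentials, but the earlier records affect which population sets the next one. We prove the following.

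| Loss | Behaviour of $\delta^0$ |
|---|---|
| $\gamma>0$ | admissible for every $n$ and $K$ |
| $\gamma=0$ | inadmissible if and only if $K$ contains three consecutive integers |
| $\gamma<0$ | inadmissible if $K$ contains two consecutive integers |

For example, when $\gamma=0$ the estimates for $K=\{1,2,3\}$ can be improved, while those for $K=\{1,2,4,5,7,8,\ldots\}$ cannot, however large $n$ is. Earlier admissibility results for records, such as those of Nasiri et al. (2013) and Patra et al. (2023), concern iid sequences. We know of no earlier proof of admissibility or minimaxity in the present model.

Section 2 contains the risk calculations. Section 3 constructs the improved estimators, and Section 4 proves admissibility and minimaxity.

## 2. Risk calculations

Let $D_n=\{u:0<u_1<\cdots<u_n\}$ and $y_k=u_k-u_{k-1}$, with $u_0=0$. The letter $C$ denotes constants that may change from line to line.

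**Lemma 1.** *On $\{T_1=t_1,\ldots,T_n=t_n\}$, with $\lambda_k=1/\theta_{t_k}$, the record values have sub-density*
$$\prod_{k\le n}\lambda_ke^{-\lambda_ku_k}\prod_{k<n}g_k(u_k),\qquad g_k(u)=\prod_{t_k<j<t_{k+1}}(1-e^{-u/\theta_j}),$$
*on $D_n$. The ratios $Y_k/\theta_{[k]}$ are independent standard exponentials.*

**Proof.** The factor $g_k(u_k)$ is the probability that the observations between $t_k$ and $t_{k+1}$ stay below $u_k$. Given $T_1,\ldots,T_n$ and $U_1,\ldots,U_{n-1}$, the formula shows that $Y_n$ is exponential with rate $\lambda_n$. This holds for every $n$. $\square$

Hence $cY_k$ has risk $(2c^2-2c+1)\mathrm E\theta_{[k]}^\gamma$, which is least at $c=1/2$. The change in loss caused by adding $\phi$ to $y/2$, when the rate is $\lambda$, is
$$\Delta(\phi,y,\lambda)=\lambda^{2-\gamma}\{\phi^2+\phi(y-2/\lambda)\}.$$
For $\phi:D_n\to\mathbb R^n$, $\lambda\in(0,\infty)^n$ and $s\in\mathbb R^{n-1}$, define
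$$I_\phi(\lambda,s)=\int_{D_n}\sum_{k\le n}\Delta(\phi_k(u),y_k,\lambda_k)\,e^{-\lambda\cdot u}\prod_{k<n}\mathbf 1(u_k>s_k)\,du .$$
It is enough to consider $0\le s_1\le\cdots\le s_{n-1}$. A nonnegative nondecreasing function is a mixture of indicators of half-lines. Therefore, in an inequality valid for all $s_k$, we may replace $\mathbf 1(u_k>s_k)$ by any such function of $u_k$, provided the integral converges absolutely. We call this *inserting an increasing factor*.

**Lemma 2.** *Suppose that $\phi:D_d\to\mathbb R^d$ satisfies $|\phi_k|\le y_k$ and $I_\phi(\lambda,s)<0$ for all $\lambda,s$. If $K$ contains $d$ consecutive integers, then some estimator has strictly smaller risk than $\delta^0$ at every $\boldsymbol\theta$.*

**Proof.** Let the integers be $j+1,\ldots,j+d$. Add $\phi(U_{j+1}-U_j,\ldots,U_{j+d}-U_j)$ to these coordinates of $\delta^0$. Condition on $T_1,\ldots,T_{j+d}$ and $U_1,\ldots,U_j$. By Lemma 1, the argument of $\phi$ has density proportional to $e^{-\lambda\cdot u}$ times increasing factors in $u_1,\ldots,u_{d-1}$. So the conditional change in risk is negative. $\square$

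The next lemma is classical. Its proof is the information inequality argument of Hodges and Lehmann (1951) and Stein (1956).

**Lemma 3.** *Let $d=1$, or let $d=2$ and $\gamma=0$. Let $Z_1,\ldots,Z_d$ be independent exponentials with rates $\mu_i$, and let $V$ be independent of them with a law free of $\mu$. If $\sum_i\mathrm E\Delta(\phi_i(V,Z),Z_i,\mu_i)\le0$ for all $\mu$, then $\phi=0$ a.s.*

**Proof.** For $d=1$ the value of $\gamma$ is irrelevant, and we can adjoin a coordinate with $\phi_2=0$. So take $d=2$ and $\gamma=0$. The $\phi_i$ have finite second moments, and $\beta_i=\mu_i\mathrm E\phi_i$ is smooth in $t=(\log\mu_1,\log\mu_2)$. Differentiating under the integral, we obtain from the hypothesis
$$|\beta|^2\le\sum_i\mu_i^2\mathrm E\phi_i^2\le\operatorname{div}\beta .$$
By the divergence theorem and the Cauchy–Schwarz inequality, $J(r)=\int_{|t|<r}|\beta|^2dt$ satisfies $J^2\le2\pi rJ'$. If $J(r_0)>0$, then $2\pi/J(r_0)\ge\log(r/r_0)$ for all $r>r_0$, which is impossible. Hence $\beta=0$, and then $\phi=0$. $\square$

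## 3. Inadmissibility of $\delta^0$

In this section we take $\phi_k=-y_k\psi_k/2$ with $0\le\psi_k\le1$. With $z=\lambda y$,
$$\Delta(-y\psi/2,y,\lambda)=\lambda^{-\gamma}\{z(1-z/2)\psi+z^2\psi^2/4\}.\tag{1}$$
For $\gamma=0$ we follow Brown (1966) and Berger (1980) in shrinking on the logarithmic scale. To accommodate the selection, estimates are only lowered, and the first two are changed only when the next spacing is much larger.

**Lemma 4.** *There are nonnegative $C^2$ functions $f_1,f_2,f_3$ on $[0,\infty)^3\setminus\{0\}$, homogeneous of degree $-1$, and a constant $c>0$ such that, with $r=|x|$:*

(i) $\operatorname{div}f-|f|^2\ge cr^{-2}$;

(ii) *for $k=1,2$, we have $x_{k+1}-x_k\ge r/8$ on the support of $f_k$;*

(iii) $|\nabla f_k|^2\le Cf_kr^{-3}$.

**Proof.** Put $\nu=(1,2,3)$, $p=\nu\cdot x/r$ and $\xi=px/r$. Then $|\xi|=p\le|\nu|<4$ and $\nabla p=(\nu-\xi)/r$. Define
$$V_k=r^{-1}(\nu_k-\xi_k)_+^4(\xi_{k+1}-\xi_k-\tfrac12)_+^4\quad(k=1,2),\qquad V_3=r^{-1}(3-\xi_3)_+^4,$$
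and let $b=(\frac1{16}-|\xi-\nu|^2)_+^4$ and $f=e^{Mp}V+Nbx/r^2$. Since $b$ is homogeneous of degree zero,
$$\operatorname{div}f=e^{Mp}(\operatorname{div}V+M\,V\cdot\nabla p)+Nb/r^2.$$
Every term of $V\cdot\nabla p$ is nonnegative. If $\xi\ne\nu$, then $\xi_k<\nu_k$ for some $k$, and the term with the largest such $k$ is positive.

By compactness, we can therefore choose $M$ so that the first summand of $\operatorname{div}f$ is positive on $\{r=1,\ |\xi-\nu|\ge1/8\}$. On the rest of $\{r=1\}$, $b$ is bounded away from zero, so a large $N$ makes $\operatorname{div}f$ positive everywhere. Multiplying $f$ by a small constant gives (i).

For $k=1,2$ we have $\xi_{k+1}-\xi_k\ge1/2$ on the support of $f_k$, which gives (ii). Finally, each $f_k$ is a sum of two squares of $C^1$ functions homogeneous of degree $-1/2$, which gives (iii). $\square$

**Theorem 1.** *If $\gamma=0$ and $K$ contains three consecutive integers, then $\delta^0$ is inadmissible.*

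**Proof.** On $D_3$ put $x_k=\log y_k$, $S=\{\min_kx_k>\ell_0\}$ and $\psi_k=f_k(x)\mathbf 1_S$, with $\ell_0$ large. All constants below are independent of $\ell_0$, $\lambda$ and $s$.

Fix $k$ and all $u_j$ with $j\ne k$, and write $y=y_k$. The condition $u\in S$, together with $u_k>s_k$ when $k<3$, confines $y$ to an interval $(a,a')$, which we may assume nonempty. On it write $\psi=f_k$ and $\chi=\psi-\psi^2/2$. If $k=3$, then $a'=\infty$. If $k<3$, then $x_{k+1}=\ell_0<x_k$ at $a'$, so $\psi$ vanishes near $a'$ by (ii).

Let $\mathcal D=y\,d/dy$ along this interval. In the $x$ coordinates, $\mathcal D=\partial_k-(y_k/y_{k+1})\partial_{k+1}$, where the second term is absent for $k=3$. By (ii), $y_k/y_{k+1}\le e^{-r/8}$ on the support of $\psi$. Consequently,
$$\mathcal D\psi=\partial_kf_k+O(r^{-3}),\qquad \mathcal D^2\psi=O(r^{-3}),\qquad |\mathcal D\psi|\le C\psi^{1/2}r^{-3/2}.\tag{2}$$
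By (1), $\Delta=\lambda_ky\psi-\lambda_k^2y^2\chi/2$. Two integrations by parts give
$$\int_a^{a'}\Delta\, e^{-\lambda_ky}dy=Be^{-\lambda_ka}+\frac12\int_a^{a'}\big[(1+\mathcal D)(\psi^2-\mathcal D\chi)\big]e^{-\lambda_ky}dy,$$
where $B$ is the value of $\frac y2(\psi^2-\mathcal D\chi-\lambda_ky\chi)$ at $y=a$. By (2), the expression in square brackets equals $f_k^2-\partial_kf_k+O(r^{-3})$.

We next bound $B$. If $\psi(a)=0$, then $B=0$ by (2). Otherwise let $r_a$ be the value of $r$ at $a$. Since $\chi\ge\psi/2$ and $\psi\le C/r$,
$$B\le\frac a2\Big(C\psi(a)^{1/2}r_a^{-3/2}-\frac{\lambda_ka\,\psi(a)}2\Big)\le Cr_a^{-3}h,\qquad h=\min(ar_a,1/\lambda_k).$$
For $k<3$ we have $y_{k+1}\ge ae^{r_a/8}$ at $a$, so $y_{k+1}$ loses less than half its value on $(a,a+h)$ when $\ell_0$ is large. Thus, for every $k$, the interval $(a,a+h)$ lies in $(a,a')$, and $r\le2r_a$ on it. Since $\lambda_kh\le1$, it follows that
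$$Be^{-\lambda_ka}\le C\int_a^{a'}r^{-3}e^{-\lambda_ky}dy .$$
Integrating over the other coordinates, summing over $k$ and using (i), we obtain
$$I_\phi(\lambda,s)\le\int_S\Big(-\frac c2r^{-2}+Cr^{-3}\Big)e^{-\lambda\cdot u}\,\mathbf 1(u_1>s_1,\,u_2>s_2)\,du .$$
As $r>\ell_0$ on $S$, this is negative for large $\ell_0$, and Lemma 2 applies. $\square$

For $\gamma<0$ we use a truncated power of a ratio of spacings, in the spirit of Das Gupta (1986).

**Theorem 2.** *If $\gamma<0$ and $K$ contains two consecutive integers, then $\delta^0$ is inadmissible.*

**Proof.** Let $\kappa=-\gamma$, $\beta=\min(\kappa,1/2)$ and $0<\epsilon<1/2$. On $D_2$ take
$$\psi_1=\epsilon^{3/2}(y_1/y_2)^\beta\mathbf 1(y_2>y_1),\qquad\psi_2=\epsilon\mathbf 1(y_2>y_1).$$
By scaling, we may take the rates to be $(\lambda,1)$. After integration over $y_2>y_1$, the weight of $y=y_1$ is proportional to the density of $s+Z/(\lambda+2)$, where $Z$ is standard exponential. By (1), the second coordinate contributes
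$$-\tfrac\epsilon2y^2+\tfrac{\epsilon^2}4(y^2+2y+2)\le-\tfrac\epsilon4y^2+\epsilon^2.$$
Put $\sigma=\mathrm Ey$, $z=\lambda y$, $\rho=\frac12-\frac\epsilon4$ and $h(y)=\int_0^\infty(y+t)^{-\beta}e^{-t}dt$. Since $\psi_1^2\le\epsilon\psi_1$, a positive multiple of $I_\phi$ is at most
$$\epsilon^{3/2}\lambda^\kappa B-\tfrac\epsilon4\sigma^2+\epsilon^2,\qquad B=\mathrm E[y^\beta h(y)z(1-\rho z)].\tag{3}$$

There is a $\sigma_0\in(0,1/3)$ such that $\lambda^\beta B\le-\beta/2$ whenever $\sigma,\epsilon<\sigma_0$. To see this, take any sequence with $\sigma,\epsilon\to0$ and $\lambda s\to a\in[0,\infty]$. Then $y\to0$ and $z\to a+Z$, and $h(y)z^{1+\beta}(1-\rho z)$ is bounded above. Fatou's lemma and an integration by parts give
$$\limsup\lambda^\beta B\le-\tfrac12\Gamma(1-\beta)\{a^{2+\beta}+\beta\,\mathrm E(a+Z)^{1+\beta}\}<-\beta/2 .$$

If $\sigma<\sigma_0$, then $\lambda>1$, so (3) is at most $-\epsilon^{3/2}\beta/2+\epsilon^2$.

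If $\sigma\ge\sigma_0$, then $\lambda\le2/\sigma_0$ or $s\ge\sigma_0/2$. Since $y^\beta h(y)\le1$ and $\lambda^\kappa z(1-\rho z)\le\min(\lambda^\kappa,Cy^{-\kappa})$, (3) is at most $C\epsilon^{3/2}-\epsilon\sigma_0^2/4+\epsilon^2$.

Both bounds are negative for small $\epsilon$, and Lemma 2 applies. $\square$

## 4. Admissibility and minimaxity of $\delta^0$

We work under the following condition.

**Condition A.** Either $\gamma>0$, or $\gamma=0$ and $K$ does not contain three consecutive integers.

We first show that the inequalities $I_\phi\le0$ then have only the trivial solution. Afterwards we derive these inequalities from domination.

**Lemma 5.** *Assume Condition A. If $\phi_k=0$ for $k\notin K$ and $I_\phi(\lambda,s)\le0$ for all $\lambda,s$, then $\phi=0$ a.e. on $D_n$.*

**Proof.** Since $2\Delta\ge\lambda^{2-\gamma}\{\phi^2-(y-2/\lambda)^2\}$, we have $\int|\phi|^2e^{-\epsilon u_n}du<\infty$ for all $\epsilon>0$. This justifies the uses of Fubini's theorem below.

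*Step 1: averaging the last spacings.* Let $d=2$ if $\gamma=0$ and $n-1,n\in K$, and let $d=1$ otherwise. Put $m=n-d$ and $v=(u_1,\ldots,u_m)$. A bar denotes expectation for fixed $v$, when the last $d$ spacings are independent exponentials with rates $\mu_1,\ldots,\mu_d$. Define
$$a_k=\overline{\phi_k},\qquad b_k=\overline{\phi_k^2}\quad(k\le m),\qquad c=\sum_{i\le d}\overline{\Delta(\phi_{m+i},y_{m+i},\mu_i)} .$$
These functions of $v$ are integrable against every $e^{-\epsilon v_m}$, and $c$ is bounded below.

In $I_\phi$, set the last $d$ rates equal to $\mu$. If $d=2$, also insert the increasing factor $e^{\mu_2u_{n-1}}$. For $m=0$, Lemma 3 now finishes the proof. For $m\ge1$ we obtain, for all $\lambda\in(0,\infty)^m$ and $s\in\mathbb R^m$,
$$\int_{D_m}F\,e^{-\lambda\cdot v-\mu_1v_m}\prod_{k\le m}\mathbf 1(v_k>s_k)\,dv\le0,\tag{4}$$
where
$$F=c+\sum_{k\le m}\lambda_k^{2-\gamma}\{b_k+a_k(y_k-2/\lambda_k)\}.$$

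Fix $\sigma>0$. It suffices to find positive functions $p_k$ and an integrable weight $w\ge0$, free of $\mu$ and positive exactly on $\{v_1>\sigma\}$, such that
$$\int_{D_m}\Big(c+\sum_{k\le m}p_kb_k\Big)w\,e^{-\epsilon v_m}dv\le0\qquad(0<\epsilon<\mu_1).\tag{5}$$
Indeed, monotone convergence then gives (5) with $\epsilon=0$, so $\int cw\le0$ for all $\mu$. Apply Lemma 3 with the density of $V$ proportional to $w$. It shows that the last $d$ components of $\phi$ vanish on $\{u_1>\sigma\}$. Then $c=0$ there, and (5) gives $b_k=0$. Since $\sigma$ is arbitrary, $\phi=0$. If $c\equiv0$ from the start, $w$ need not be integrable.

*Step 2: the case $0\le\gamma<2$.* Take $\lambda_k=t\rho_k$ and multiply (4) by $t^{\gamma-2}e^{\lambda\cdot s}\prod_k\lambda_k$. As a function of $s$, the result is the convolution of $t^{\gamma-2}Fe^{-\mu_1v_m}\mathbf 1_{D_m}$ with an approximate identity. Taking the $L^1$ limit as $t\to\infty$ gives
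$$\sum_k\rho_k^{2-\gamma}(b_k+a_ky_k)\le0\quad\text{a.e.}$$
This holds for all positive rational $\rho_k$, so every $a_k\le0$ a.e.

Now use the increasing factors $\mathbf 1(v_1>\sigma)$ and $e^{(\mu_1-\epsilon)v_m}$ in (4), and integrate against $\prod_k\lambda_k^\gamma d\lambda_k/\Gamma(1+\gamma)$. With $w=\mathbf 1(v_1>\sigma)\prod_kv_k^{-1-\gamma}$ and $v_0=0$, this gives
$$\int_{D_m}\Big\{c+\frac{2}{\Gamma(1+\gamma)}\sum_kv_k^{\gamma-2}(b_k-a_kv_{k-1})\Big\}w\,e^{-\epsilon v_m}dv\le0 .$$
Since $a_k\le0$, (5) follows. The weight $w$ is integrable if $\gamma>0$.

If $\gamma=0$, Condition A leaves two possibilities. Either $d=1$ and $n\notin K$, in which case $c\equiv0$, or else $m\notin K$. In the latter case $F$ does not involve $\lambda_m$. Replacing $\lambda_m$ by $\lambda_m+1$ in (4) then multiplies $w$ by $e^{-v_m}$, which makes it integrable.

*Step 3: the case $\gamma\ge2$.* Fix $k\le m$ and $\lambda_k=\lambda$, and let the other $\lambda_j$ tend to infinity. Then $F$ tends to
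$$F_k=c+\mathbf 1(\gamma=2)\sum_{j\ne k}(b_j+a_jy_j)+\lambda^{2-\gamma}\{b_k+a_k(y_k-2/\lambda)\}.$$
The approximate identity argument, applied in the variables $v_j$ with $j\ne k$, gives
$$\int_{v_k>s_k}F_k\,e^{-\lambda v_k-\mu_1v_m}\mathbf 1_{D_m}\,dv_k\le0$$
for almost all $(v_j)_{j\ne k}$. By continuity in $s_k$, the exceptional set can be chosen free of $s_k$.

Let $q=1+\gamma$ if $\gamma>2$, and $q=1+2/m$ if $\gamma=2$. The weight $w=\mathbf 1(v_1>\sigma)\prod_jv_j^{-q}$ is integrable. Since $y_k/v_k$ is nondecreasing in $v_k$, so is $y_k^q\,w\,e^{\lambda v_{k-1}+(\mu_1-\epsilon)v_m}$. Inserting this factor and integrating over the other variables, we get
$$\int_{D_m}F_k\,y_k^qe^{-\lambda y_k}\,w\,e^{-\epsilon v_m}dv\le0 .$$
Integration against $\lambda^{q-1}d\lambda/\Gamma(q)$ replaces $F_ky_k^qe^{-\lambda y_k}$ by
$$c+\frac{2y_k^{\gamma-2}}{\Gamma(q)}b_k\quad(\gamma>2),\qquad\qquad c+\sum_{j\le m}(b_j+a_jy_j)-ma_ky_k\quad(\gamma=2).$$
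In both cases, averaging over $k=1,\ldots,m$ gives (5). $\square$

The thresholds $s_k$ can be produced by placing many populations with small means between two given populations. These extra populations sometimes set records themselves, and a competitor might gain on those records. The following random sequence removes that gain. It is a variant of the random cutouts of Mandelbrot (1972).

For $0<\eta<1$, let $\Lambda=\exp(\eta^{-2})$. Take a Poisson process of pairs $(x,\omega)\in(0,\infty)\times[1,\Lambda]$ with intensity $\eta e^{\omega x}dx\,d\omega$. Each pair supplies an independent exponential observation with rate $\omega$. List these observations in increasing order of their *positions* $x$, and call the list the *background*.

**Lemma 6.** *Fix $u>0$. Let $W_1<\cdots<W_n$ be the first $n$ background records exceeding $W_0=u$, with positions $x_j$ and rates $\omega_j$. Put*
$$z_j=\omega_j(W_j-W_{j-1}),\qquad\tau_j=-\eta\log(W_j-W_{j-1}).$$
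*Each $z_j$ is standard exponential. As $\eta\to0$, we have $x_j\to u$ and $\omega_j\to\infty$ in probability. Moreover, the law of $(z,\tau)$ converges in total variation to a law under which $z$ and $\tau$ are independent.*

**Proof.** The first assertion follows from lack of memory. Put $x_0=0$ and
$$\rho(g)=\int_1^\Lambda e^{-\omega g}d\omega=(e^{-g}-e^{-\Lambda g})/g.$$
By the Poisson avoidance formula, $(x_j,\omega_j,W_j)_{j\le n}$ has density
$$\prod_j\eta\,\omega_je^{-\omega_j(W_j-x_j)}\exp\Big\{-\eta\int_{x_{j-1}}^{x_j}\rho(W_{j-1}-x)\,dx\Big\}$$
on the set where $x_j>x_{j-1}$, $W_j>W_{j-1}$ and $1\le\omega_j\le\Lambda$.

Let $\alpha_j=\omega_j(W_{j-1}-x_j)$. The change of variables to $(\alpha,z,\tau)$ is block triangular, with $\eta\,\omega_j\,dx_j\,d\omega_j\,dW_j=d\alpha_j\,dz_j\,d\tau_j$. The new density is
$$\prod_je^{-\alpha_j-z_j}\exp\Big\{-\eta\int_{g_j}^{h_{j-1}}\rho(g)\,dg\Big\},$$
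where $g_j=(\alpha_j/z_j)e^{-\tau_j/\eta}$, $h_j=(1+\alpha_j/z_j)e^{-\tau_j/\eta}$ and $h_0=u$. The constraints become $g_j<h_{j-1}$ and $1\le z_je^{\tau_j/\eta}\le\Lambda$.

Fix $\alpha_j,z_j>0$ and $0=\tau_0<\tau_1<\cdots<\tau_n$. The constraints hold for small $\eta$, and $\Lambda g_j\to\infty$. Hence
$$\eta\int_{g_j}^{h_{j-1}}\rho(g)\,dg=\eta\log(h_{j-1}/g_j)+O(\eta)\longrightarrow\tau_j-\tau_{j-1}.$$
The limit $\prod_je^{-\alpha_j-z_j-(\tau_j-\tau_{j-1})}$ is a probability density on this region, so Scheffé's lemma gives convergence in total variation. The remaining assertions follow from $W_j-W_{j-1}=e^{-\tau_j/\eta}$, $x_j=W_{j-1}-g_j$ and $\omega_j=z_je^{\tau_j/\eta}$. $\square$

**Theorem 3.** *Assume Condition A. If $R(\delta,\boldsymbol\theta)\le R(\delta^0,\boldsymbol\theta)$ for all $\boldsymbol\theta\in\Theta$, then $\delta=\delta^0$ a.e. In particular, $\delta^0$ is admissible.*

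**Proof.** Put $\phi_j=\delta_j-y_j/2$ for $j\in K$, and $\phi_j=0$ otherwise.

*Step 1: the experiments.* Fix $k\le n$, rates $\lambda_1,\ldots,\lambda_k$, and $0=s_0\le\cdots\le s_{k-1}<s_k=\infty$. Let $Z_1,\ldots,Z_k$ be exponentials with these rates, independent of each other and of the background. Insert $Z_i$ into the background at position $s_{i-1}$, breaking ties by index.

Given the Poisson process, the combined sequence has its parameter in $\Theta$. Hence the expected loss of $\delta$ in this experiment is at most that of $\delta^0$. All means are at most $\max(1,\max_i\lambda_i^{-1})$ and $\gamma\ge0$. By Lemma 1, the loss of $\delta^0$ is therefore bounded in $L^2$, uniformly in $\eta$.

*Step 2: weak limits.* For $\ell\le n$ and $u\in D_\ell$, let $u^\eta\in D_n$ consist of $u$ followed by the first $n-\ell$ background records exceeding $u_\ell$. Put $\Phi^{\ell,\eta}(u)=(\phi_j(u^\eta))_{j\le\ell}$.

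Apply Step 1 with $k=\ell$ and $s_1=\cdots=s_{\ell-1}=0$. On $\{Z\in D_\ell\}$ the record values are exactly $Z^\eta$. Since the rates are arbitrary,
$$\sup_\eta\int_{D_\ell}\mathrm E|\Phi^{\ell,\eta}(u)|^2e^{-\epsilon u_\ell}du<\infty\qquad\text{for all }\epsilon>0.\tag{6}$$
By a diagonal argument, there is a sequence $\eta\to0$ along which $\mathrm E\Phi^{\ell,\eta}$ converges weakly to some $\Psi^\ell$ in $L^2(e^{-\epsilon u_\ell}du)$, for every $\ell$ and $\epsilon$. Here $\Psi^\ell_j=0$ for $j\notin K$, and $\Psi^n=\phi$. All limits below are taken along this sequence.

*Step 3: passing to the limit.* Return to a general experiment from Step 1. Let $M_i=\max(Z_1,\ldots,Z_i)$, and let $i^*$ be the first $i$ with $M_i<s_i$. Let $\zeta=(\zeta_1,\ldots,\zeta_\ell)$ be the record values of $Z_1,\ldots,Z_{i^*}$, and let $\lambda_{(j)}$ be their rates. These quantities, including $\ell$, depend only on $Z$.

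Let $A_\eta$ be the event that the first $n$ records of the combined sequence are these $\ell$ observations, followed by the first $n-\ell$ background records exceeding $\zeta_\ell$. We claim that $\Pr(A_\eta)\to1$. Condition on $Z$ and use Lemma 6. For $i<i^*$, the first background observation above $M_i$ has position tending to $M_i>s_i$. So, with probability tending to one, no background observation between $Z_i$ and $Z_{i+1}$ sets a record. Also $s_{i^*-1}<M_{i^*}<s_{i^*}$. So, with probability tending to one, the first $n$ background records above $M_{i^*}$ come after $Z_{i^*}$ and before any further $Z_i$. This proves the claim.

We split the expected excess loss of $\delta$ over $\delta^0$ into three parts.

(a) *The event $A_\eta^c$.* This part has lower limit at least zero, by the $L^2$ bound on the loss of $\delta^0$.

(b) *The coordinates $j>\ell$ on $A_\eta$.* This part also has lower limit at least zero. If $\gamma>0$, the loss of $\delta^0$ in such a coordinate is $\omega^{-\gamma}(z/2-1)^2$, whose mean tends to zero by Lemma 6.

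If $\gamma=0$, condition on $Z$. The loss of $\delta^0$ has mean $1/2$. The loss of $\delta$ has the form $(z\,t_\eta(\tau)-1)^2$, because $Z$ and $\tau$ determine the record values. By Lemma 6, for every $N$ the lower limit of its mean on $A_\eta$ is at least
$$\inf_{t\in\mathbb R}\mathrm E\min\{N,(tz-1)^2\}.$$
As $N\to\infty$, this increases to $\inf_t(2t^2-2t+1)=1/2$, by monotone convergence and compactness of $[-\infty,\infty]$. Fatou's lemma removes the conditioning.

(c) *The coordinates $j\le\ell$ on $A_\eta$.* Abbreviate $\Phi=\Phi_j^{\ell,\eta}(\zeta)$ and $\Psi=\Psi_j^\ell(\zeta)$. Convexity of $\Delta$ in its first argument gives
$$\Delta(\Phi)\ge\Delta(\Psi)+\Delta'(\Psi)(\Phi-\Psi).$$
There are finitely many choices for the indices of the $Z_i$ that form $\zeta$. For each choice, $\zeta$ has a sub-density that is free of $\eta$ and bounded by some $Ce^{-\epsilon u_\ell}$. Weak convergence therefore gives $\mathrm E[\Delta'(\Psi)(\Phi-\Psi)]\to0$ for each choice. Restriction to $A_\eta$ does not affect this limit, by (6) and the Cauchy–Schwarz inequality, since $\Delta'(\Psi)$ is a fixed square integrable function of $Z$.

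The total expected excess is at most zero. Hence
$$\mathrm E\sum_{j\le\ell}\Delta\big(\Psi^\ell_j(\zeta),\,\zeta_j-\zeta_{j-1},\,\lambda_{(j)}\big)\le0\qquad(\zeta_0=0).\tag{7}$$

*Step 4: induction on $k$.* Suppose that $\Psi^1,\ldots,\Psi^{k-1}$ vanish, which is vacuous for $k=1$. Then only the event $\{\ell=k\}$ contributes to (7). Up to a null set, this event is $\{Z\in D_k,\ Z_i>s_i\text{ for }i<k\}$. Thus (7) says that $I_{\Psi^k}(\lambda,s)\le0$ for all $\lambda,s$. Lemma 5, applied to $K\cap\{1,\ldots,k\}$, gives $\Psi^k=0$. At $k=n$ we obtain $\phi=0$. $\square$

Theorems 1–3, together with Lemma 3 for $n=1$, answer the question for the whole path.

**Corollary 1.** *Among estimators based on $U_1,\ldots,U_n$, the estimator $(Y_1/2,\ldots,Y_n/2)$ of $(\theta_{[1]},\ldots,\theta_{[n]})$ is admissible if and only if $\gamma>0$, or $\gamma=0$ and $n\le2$, or $n=1$.*

For $\gamma=0$ the risk of $\delta^0$ is the constant $|K|/2$. Theorems 1 and 3 therefore also give the following.

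**Corollary 2.** *Under scale invariant loss, $\delta^0$ is the unique minimax estimator if and only if $K$ does not contain three consecutive integers. In particular, $Y_k/2$ is the unique minimax estimator of $\theta_{[k]}$ from $U_1,\ldots,U_n$, for every $n\ge k$.*

**Remark 1.** The results persist if $\Theta$ is enlarged by any sequences for which $T_n<\infty$ a.s. and $\delta^0$ has finite risk. Lemma 2 applies to all such sequences, and Theorem 3 identifies $\delta$ Lebesgue-a.e.

**Remark 2.** The restriction to record values matters. Suppose that $2\in K$ and that we also learn whether $T_2=2$. On that event, replace $Y_2/2$ by $\max(Y_2/2,U_2/3)$, following the truncation idea of Stein (1964). Given $T_2=2$ and $Y_1/Y_2=q$, Lemma 1 shows that $Y_2$ is gamma with shape 2 and rate $(1+q)/\theta_2+q/\theta_1$. The conditional risk of $cY_2$ is then a parabola in $c$ with minimum at
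$$c=\frac{1+q+q\theta_2/\theta_1}{3}>\frac{1+q}{3}.$$
The replacement thus strictly lowers the risk, for every $\gamma$.

## 5. Concluding remarks

For estimation of the whole path from record values, the first dimension in which $\delta^0$ is inadmissible is two for $\gamma<0$ and three for $\gamma=0$. For $\gamma>0$ there is no such dimension. The estimators of Section 3 were built to prove domination, and we make no claim that their gains are large.

Two questions are not settled here. One is admissibility for $\gamma<0$ when $K$ is a proper subset with no two consecutive indices. The other is the gamma model of Amini and Nematollahi (2015) with shape different from one, where the scaled spacings are no longer pivotal.
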